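# Second-Order Equivariance for One-Ring PDO-Based Spherical Convolutions, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical convolutions built from partial differential operators (PDOs) are cheap, because each vertex reads only its one-ring of neighbors. Their known equivariance error is $O(\rho)$, where $\rho$ is the longest mesh edge, whereas the planar analogue achieves $O(\rho^2)$. We close this gap by moving the vertices of the icosahedral mesh. With the same number of vertices, the same connectivity and the same least-squares formula, the input layer has error $O(\rho^2)$ on $C^4$ signals, at every vertex and for every rotation. The same order holds for a hidden layer with parallel transport, given smooth features and enough orientations.

We also find the best possible error of a linear one-ring input layer, for generic second-order filters, at least seven orientations, and shape-regular triangulations with $O(\rho^{-2})$ vertices. If $\delta$ is the shortest edge, the optimal maximum error has order $\rho^2+\delta$, and the optimal root-mean-square error has order $\rho^2+\delta^2\sqrt{\log(1/\delta)}$. We give the sharp rate in every $L^p$ norm.

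## Introduction

Panoramic images, climate fields and sky maps are functions on the sphere, and a network that processes them should respond predictably when they are rotated. PDO-eS²CNNs (Shen et al. 2021) pursue this goal with rotated second-order PDOs, whose derivatives are estimated by a least-squares fit on each one-ring of an icosahedral mesh.

Theorem 3 of (Shen et al. 2021) gives an equivariance error of $O(\rho)$ for the input layer, and $O(\rho)+O(N^{-2})$ for a hidden layer with $N$ orientations. Its authors contrast this with the quadratic order of planar PDO-eConvs (Shen et al. 2020), and attribute the loss to the non-Euclidean grid. Wider stencils and higher-degree fits would raise the order, at a higher cost per vertex. We ask what can be achieved at the original cost.

This paper makes three contributions. Like the theorem they improve, they concern single layers acting on smooth signals.

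- We construct graded icosahedral meshes on which the original input layer has uniform error $O(\rho^2)$ for $C^4$ inputs. We extend this to hidden layers with parallel transport, when $N\ge\rho^{-\epsilon}$ for some fixed $\epsilon>0$ or when features and weights are band-limited in orientation.
- We prove matching lower bounds for input layers with arbitrary one-ring weights, on all shape-regular triangulations with $O(\rho^{-2})$ vertices. They hold for generic filters and $N\ge7$. In this setting second order cannot be exceeded, and attaining it uniformly requires some edges of length $O(\rho^2)$.
- Under the same conditions on the filter and on $N$, we show that the standard mesh has $L^p$ error of order exactly $\rho^{1+1/p}$ for $1<p\le\infty$.

| Mesh | Maximum error | Root-mean-square error |
|---|---|---|
| Standard, bound of (Shen et al. 2021) | $O(\rho)$ | $O(\rho)$ |
| Standard, exact order | $\Theta(\rho)$ | $\Theta(\rho^{3/2})$ |
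| Best quasi-uniform ($\delta\asymp\rho$) | $\Theta(\rho)$ | $\Theta(\rho^2\sqrt{\log(1/\rho)})$ |
| Graded ($\delta\asymp\rho^2$) | $\Theta(\rho^2)$ | $\Theta(\rho^2)$ |

Table 1: Equivariance error of the one-ring input layer, for generic filters and $N\ge7$.

Related Work credits the ideas we build on, and Prior Knowledge fixes the definitions. Implementation describes the new meshes and states the theorems. All proofs are in the Supplementary Material at the end.

## Related Work

Harmonic-space convolutions (Cohen et al. 2018; Cobb et al. 2021) are exactly equivariant on band-limited signals, but need global transforms. The local convolutions of (Williamson, Jeffrey, and Whiteway 2026) are exactly equivariant when their quadrature integrates the product of signal and filter exactly. PDO filters were used on the icosahedral mesh by (Jiang et al. 2019), made equivariant by (Shen et al. 2020, 2021), and classified in Euclidean space by (Jenner and Weiler 2022). For one-ring PDO layers on the sphere, we know of no equivariance bound better than $O(\rho)$ and of no earlier lower bound. Our hidden layer uses parallel transport as in gauge equivariant CNNs (Cohen et al. 2019; de Haan et al. 2021).

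In numerical analysis, it is well known that a symmetric stencil gains an order. This underlies the superconvergence of quadratic fitting on regular patches (Zhang and Naga 2005) and the alignment theory of icosahedral finite-volume cells (Peixoto and Barros 2013). Smooth grids on the sphere associated with polyhedra, including conformal ones, come from atmospheric modeling (Purser and Rančić 2011). Shrinking the mesh faster near irregular vertices is used to recover convergence rates for subdivision surfaces (Wei et al. 2021). Our construction combines these ideas.

Our logarithmic lower bound uses the sixfold bond orientation of (Nelson and Halperin 1979) and the logarithmic energy of vortices (Bethuel, Brezis, and Hélein 1994). Vortex energies for tangent fields on triangulated surfaces are analyzed by (Canevari and Segatti 2018). We prove the estimate we need directly, by smoothing at all scales in the spirit of (Bourgain, Brezis, and Mironescu 2005). The new step is that the equivariance error of a one-ring layer controls such an energy.

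## Prior Knowledge

### Equivariant Differential Operators

Let $n$ be the north pole, and let $Z(\gamma)$ and $Y(\beta)$ be the rotations about the $z$ and $y$ axes. Each $P\in\mathcal S^2$ has an Euler frame $\bar P=Z(\alpha)Y(\beta)$ with $\bar Pn=P$, and a chart $\varphi_P$ given by
$$\varphi_P^{-1}(x)=\bar P\,\hat x,\qquad \hat x=\big(x_1,x_2,\sqrt{1-|x|^2}\big)^T .$$
A rotation $R$ acts on functions on $\mathcal S^2$ or $SO(3)$ by $\pi_R[f]=f(R^{-1}\cdot)$. We use rotation-invariant $C^r$ norms.

A filter is an operator
$$H(\partial;\boldsymbol w)=w_1+w_2\partial_1+w_3\partial_2+w_4\partial_1^2+w_5\partial_1\partial_2+w_6\partial_2^2 .$$
It is *generic* if $w_4+w_6\ne0$ and $(w_4-w_6,w_5)\neq(0,0)$. The input layer maps a function $s$ on $\mathcal S^2$ to
$$\Psi[s](g)=H(\partial_x;\boldsymbol w)\,s(g\hat x)\big|_{x=0},\qquad g\in SO(3).$$
Let $T(x)$ be the rotation of least angle taking $n$ to $\hat x$. For weights $\boldsymbol w_\phi$ that are smooth and periodic in $\phi$, the hidden layer maps a function $u$ on $SO(3)$ to
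$$\Phi[u](g)=\frac1{2\pi}\int_0^{2\pi}H(\partial_x;\boldsymbol w_\phi)\,u\big(gT(x)Z(\phi)\big)\big|_{x=0}\,d\phi. \tag{1}$$
Both layers commute with every $\pi_R$, since $g$ appears only as the leftmost factor.

The operator $\Psi$ is that of (Shen et al. 2021). In (1), the factor $T(x)$ makes explicit that orientation channels are compared by parallel transport. Differentiating at a fixed Euler angle instead is not equivariant; see the remark after the proof of Theorem 2.

### Meshes and One-Ring Layers

A mesh is a geodesic triangulation of $\mathcal S^2$ with vertex set $\Omega$. Edge lengths are chord lengths. The longest is $\rho$, the shortest is $\delta$, and the longest at $P$ is $h_P$. A mesh is *$(\theta,K)$-regular* if all angles of its flat triangles are at least $\theta$ and $|\Omega|\le K\rho^{-2}$.

We always take $\rho$ small in terms of $\theta$. Then spherical angles are at least $\theta/2$, degrees are bounded, and all edges at $P$ are comparable to $h_P$. Let $\mu_P\asymp h_P^2$ be proportional to the area of the triangles at $P$, with $\sum_P\mu_P=1$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$.

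Put $\gamma_i=2\pi i/N$ and $g_{P,i}=\bar PZ(\gamma_i)$. Let $Q_1,\dots,Q_k$ be the neighbors of $P$ in counterclockwise order, and let $Q_0=P$. A *one-ring layer* is any map
$$L[s](P,i)=\sum_{j=0}^k b_{P,i,j}\,s(Q_j),\qquad b_{P,i,j}\in\mathbb R .$$

### Equivariance Error

As in (Shen et al. 2021), a discrete feature map is rotated by rotating the underlying continuous one. The error at $P$ is therefore
$$e_P=\sup_{\|s\|_{C^4}\le1}\ \sup_{R\in SO(3)}\ \max_i\big|L[\pi_Rs](P,i)-\pi_R[\Psi[s]](g_{P,i})\big| .$$
Since $\Psi$ is equivariant and the norm is invariant, it suffices to take $R$ to be the identity.

We also bound a defect that does not refer to $\Psi$ and compares only outputs of the discrete layer. Let $R_i=g_{P,i}g_{P,0}^{-1}$ be the rotation by $\gamma_i$ about $P$, and set
$$d_P=\sup_s\max_i\big|L[\pi_{R_i}s](P,i)-L[s](P,0)\big|\ \le\ 2e_P .$$
Here $s$ ranges only over polynomials on $\mathbb R^3$ of degree at most four with $\|s\|_{C^4(\mathcal S^2)}\le1$.

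The zero layer has no defect, so a normalization is needed. Let $z=x_1+\mathrm ix_2$ be the complex coordinate of $\varphi_P$, viewed as a linear function on $\mathbb R^3$. We call $L$ *$\kappa$-nondegenerate at $P$* if
$$\big|L[|z|^2](P,0)\big|\ge\kappa\quad\text{and}\quad\big|L[z^2](P,0)\big|\ge\kappa .$$

## Implementation

### Graded Icosahedral Mesh

Let $\mathcal I$ be the surface of the icosahedron with unit edges. It is flat except at twelve corners, each of total angle $5\pi/3$. Map each face conformally onto the corresponding face of the spherical icosahedron, sending corners to corners. These maps are unique, so they commute with the icosahedral symmetries. By Schwarz reflection they glue to a conformal homeomorphism $G:\mathcal I\to\mathcal S^2$.

Near a corner $v$, take polar coordinates $(t,\vartheta)$ with $t\le1/2$ and $\vartheta$ modulo $5\pi/3$. Then $G=G_v(t^{6/5}e^{6\mathrm i\vartheta/5})$. By the removable singularity theorem, the injective map $G_v$ is conformal at $0$ as well, and has nonzero derivative there.

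Fix a smooth nondecreasing function $\chi$ that is $0$ for $t\le1/5$ and $1$ for $t\ge2/5$. For $0\le\tau\le1$, define
$$r_\tau(t)=(1-\chi(t))\,\frac{t(t+\tau)}4+\chi(t)\,t^{6/5},\qquad X_\tau=G_v\big(r_\tau(t)e^{6\mathrm i\vartheta/5}\big) \tag{2}$$
near each corner, and $X_\tau=G$ elsewhere.

Divide each face of $\mathcal I$ into $m^2$ equilateral triangles. Map the vertices by $X_\tau$, and join the images of adjacent vertices by geodesics. We call the result $\Omega_{m,\tau}$. It has $10m^2+2$ vertices and icosahedral symmetry. For $m=2^\ell$ it has the same graph as the standard level-$\ell$ mesh, which is obtained by repeatedly bisecting edges and projecting to the sphere (Baumgardner and Frederickson 1985).

### Estimation of Partial Derivatives

We keep the estimator of (Shen et al. 2021). Let $f=s\circ\varphi_P^{-1}$. The first and second derivatives of $f$ at $0$ are read from the least-squares fit of the values $f(\varphi_P(Q_j))-f(0)$ by a combination of
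$$x_1,\quad x_2,\quad x_1^2/2,\quad x_1x_2,\quad x_2^2/2 .$$
Substituting these estimates into $\Psi[s](g_{P,i})$ gives a one-ring layer $\widetilde\Psi$.

### Discretization of $SO(2)$

Let $A_\gamma$ be the planar rotation by $\gamma$, and put $u_{P,\phi}(x)=u(\bar PT(x)Z(\phi))$. Since $Z(\gamma)T(x)=T(A_\gamma x)Z(\gamma)$, equation (1) becomes
$$\Phi[u](g_{P,i})=\frac1{2\pi}\int_0^{2\pi}H(A_{\gamma_i}^{-1}\partial;\boldsymbol w_\phi)\,u_{P,\gamma_i+\phi}(0)\,d\phi. \tag{3}$$
To define $\widetilde\Phi$, we replace the integral by the average over $\phi=\gamma_j$ and estimate derivatives as above. A value needed at a neighbor $Q$ has the form $u(\bar QZ(\gamma))$. We obtain it by trigonometric interpolation of the $N$ stored channels $u(g_{Q,j})$.

### Equivariance Error Analysis

Define
$$\mathcal E_p(\rho,\delta)=\begin{cases}\rho^2,&1\le p<2,\\ \rho^2+\delta^2\sqrt{\log(1/\delta)},&p=2,\\ \rho^2+\delta^{1+2/p},&2<p\le\infty.\end{cases}$$

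**Theorem 1** *There are absolute constants $\theta,K,\Lambda,m_0>0$ such that, for $m\ge m_0$ and $\Lambda/m\le\tau\le1$, $\Omega_{m,\tau}$ is a $(\theta,K)$-regular mesh with $\rho\asymp1/m$ and $\delta\asymp\tau/m$. For every filter and every $N$, the layer $\widetilde\Psi$ is well defined on it, and*
$$\|e\|_p\le C(p,\boldsymbol w)\,\mathcal E_p(\rho,\delta),\qquad1\le p\le\infty .$$
*In particular, on $\Omega_m^*=\Omega_{m,\Lambda/m}$, for all $s\in C^4(\mathcal S^2)$, $R\in SO(3)$, $P$ and $i$,*
$$\big|\widetilde\Psi[\pi_Rs](P,i)-\pi_R[\Psi[s]](g_{P,i})\big|\le C(\boldsymbol w)\,\|s\|_{C^4}\,\rho^2 .$$

**Theorem 2** *Let $u\in C^\infty(SO(3))$ and $r>0$. On $\Omega_m^*$ with $m\ge m_0$, uniformly in $R$, $P$ and $i$,*
$$\widetilde\Phi[\pi_Ru](P,i)=\pi_R[\Phi[u]](g_{P,i})+O(\rho^2)+O(\rho^{-4}N^{-r}),$$
*with constants depending only on $u$, the weights and $r$. Hence the error is $O(\rho^2)$ if $N\ge\rho^{-\epsilon}$ for any fixed $\epsilon>0$. The last term is absent if $\boldsymbol w_\phi$ and all the functions $\phi\mapsto u(gZ(\phi))$ are trigonometric polynomials of degree less than $N/2$.*

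The next theorem shows that other regular meshes and other one-ring weights cannot improve the rates of Theorem 1.

**Theorem 3** *Let $L$ be any one-ring layer with $N\ge7$, on a $(\theta,K)$-regular mesh with $\rho\le\rho_0(\theta)$. Let $1\le p\le\infty$.*

*(a) If the filter is generic, then $\|e\|_p\ge c(\theta,K,\boldsymbol w)\,\mathcal E_p(\rho,\delta)$.*

*(b) If $L$ is $\kappa$-nondegenerate at every vertex for some $\kappa>0$, then $\|d\|_p\ge c(\theta,K,\kappa)\,\mathcal E_p(\rho,\delta)$.*

Part (b) uses only polynomial inputs of degree at most four, so assuming more smoothness does not help. Finally, we locate the standard mesh on this scale.

**Theorem 4** *Let $1<p\le\infty$. On the standard icosahedral mesh of sufficiently high level, $\widetilde\Psi$ satisfies $\|e\|_p\le C(p,\boldsymbol w)\rho^{1+1/p}$. If the filter is generic and $N\ge7$, every one-ring layer on this mesh satisfies $\|e\|_p\ge c(\boldsymbol w)\rho^{1+1/p}$.*

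## Conclusions

One-ring PDO layers can reach the same order of equivariance on the sphere as in the plane. It suffices to place the vertices smoothly and to grade the mesh quadratically toward its twelve vertices of degree five. Under the assumptions of Theorem 3, this order is optimal and the short edges are necessary.

Short edges do have a price: near those twelve vertices, the stencil weights can reach order $\rho^{-4}$, which amplifies noise. The parameter $\tau$ trades edge length against equivariance at the optimal rate. Our results are asymptotic, and we make no claim about deep compositions or the accuracy of trained networks.

## Supplementary Material

The *ring* of $P$ is the list of points $y_j=\varphi_P(Q_j)/h_P\in\mathbb R^2=\mathbb C$. On a regular mesh, $c\le|y_j|\le1$. Its *asymmetry* is
$$a_P=\begin{cases}\max_{j=1,2,3}|y_j+y_{j+3}|,&\deg P=6,\\1,&\text{otherwise.}\end{cases}$$
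Both the upper and the lower bounds go through the quantity $h_P(a_P+h_P)$.

### Proof of Theorem 1

Call a ring *convex* if it lists counterclockwise the vertices of a strictly convex pentagon or hexagon with $0$ in its interior. This is an open condition.

**Lemma 1** *Suppose the ring of $P$ lies in a fixed compact set of convex rings. Then the least-squares fit is unique, and its weights are $O(h_P^{-2})$. It estimates the first and second derivatives of $f$ with error at most $C\|f\|_{C^4}\,h_P(a_P+h_P)$.*

*Proof.* Let $V(y)$ be the matrix of the five basis monomials at the points $y_j$. If its rank were less than five, a nonzero polynomial $q$ of degree at most two would vanish at $0$ and at all $y_j$. No three $y_j$ are collinear, so $\{q=0\}$ is a nondegenerate conic.

If it is a hyperbola, the $y_j$ cannot occupy both branches. Otherwise, choose three on one branch and one on the other; the middle one of the three lies inside the triangle of the remaining points, contradicting convexity. Thus all $y_j$ lie on an ellipse, a parabola or one branch of a hyperbola. This curve bounds an open convex region on which $q\ne0$. That region contains the interior of the polygon, contradicting $q(0)=0$.

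So the pseudoinverse $V(y)^+$ is bounded and Lipschitz near the compact set. With $h=h_P$ and $\|f\|_{C^4}\le1$, Taylor's formula gives
$$\big(f(hy_j)-f(0)\big)_j=V(y)\big(h\nabla f,\,h^2\nabla^2f\big)+h^3\big(q_3(y_j)\big)_j+O(h^4),$$
where $q_3$ is a cubic form with bounded coefficients. Hence the gradient error is $O(h^2)$. The Hessian error is $h$ times the last three entries of $V(y)^+q_3(y)$, plus $O(h^2)$.

If $y_{j+3}=-y_j$ for all $j$, the quadratic columns of $V(y)$ are orthogonal to its linear columns and to $q_3(y)$, so those three entries vanish. A ring with small $a_P$ is within $a_P$ of such a ring, so the entries are $O(a_P)$. If $a_P$ is not small, the same bound follows from boundedness. ∎

**The map.** On $[1/5,2/5]$ we have $t(t+\tau)/4\le t^{6/5}$, so $r_\tau'\ge c$ there, uniformly in $\tau$. For $t\le1/5$, the map $r_\tau(t)e^{6\mathrm i\vartheta/5}$ has singular values $(2t+\tau)/4$ and $\frac65(t+\tau)/4$. It is $\tau$ times a map homogeneous of degree one, plus a map homogeneous of degree two.

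From now on, let $t$ denote the distance to the nearest corner. It follows that, in flat coordinates away from the corners, $X_\tau$ preserves orientation and
$$\text{both singular values of }DX_\tau\text{ are }\asymp t+\tau,\qquad|D^2X_\tau|\le C\,\frac{t+\tau}{t}. \tag{4}$$

**Vertices with $t\ge B/m$.** The neighbors of such a vertex in $\mathcal I$ form a regular hexagon of radius $1/m$. By (4), their images in the chart $\varphi_P$ form a linear image of that hexagon, up to a relative error $O(1/(mt))$. The linear image has size $\asymp(t+\tau)/m$ and bounded distortion. Fix $B$ large. Then these rings lie in a compact set of convex rings, and $a_P\le C/(mt)$.

**Vertices with $t<B/m$.** Consider the infinite cone of angle $5\pi/3$ tiled by unit triangles, and the homeomorphism $F(t,\vartheta)=te^{6\mathrm i\vartheta/5}$ onto the plane. Its singular values are $1$ and $6/5$, so it multiplies distances by factors in $[1,6/5]$. The images of distinct lattice vertices are therefore at least $1$ apart. The straight triangles on the image vertices have sides in $[1,6/5]$, and so have angles between $49^\circ$ and $74^\circ$.

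Two adjacent straight triangles cannot lie on the same side of their common edge. If they did, their third vertices would be at distance at most $0.2+1.2\cdot25\pi/180<1$. So all these triangles are positively oriented, as the five at the apex are. The angle sum at a vertex is a positive multiple of $360^\circ$ and is at most $444^\circ$, hence equals $360^\circ$. Each ring polygon has interior angles at most $148^\circ$. Thus all these model rings are convex.

Now rescale $\mathcal I$ by $m$ around a corner. At the points under consideration, $t/\tau\le(B+1)/\Lambda$, and $\varphi_P\circ G_v$ is a similarity up to a relative error $O(1/m)$. By (2), each actual ring is, up to a similarity, within $O(1/\Lambda+1/m)$ of one of finitely many model rings. Fix $\Lambda\ge B$ and $m_0\ge\Lambda$ large. Then these rings also lie in a compact set of convex rings, and their size before rescaling is $\asymp\tau/m$.

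**The mesh.** Interpolate the vertex map linearly on each small triangle of $\mathcal I$, and project radially to $\mathcal S^2$. Since every ring is convex, this map is a local homeomorphism. It is therefore a covering of $\mathcal S^2$, and hence a homeomorphism. So $\Omega_{m,\tau}$ is a triangulation, and compactness bounds its angles from below. We have also shown that
$$h_P\asymp\frac{t+\tau}m,\qquad a_P\le\frac C{1+mt}.$$
In particular, $\rho\asymp1/m$, $\delta\asymp\tau/m$ and $|\Omega|\rho^2\le K$.

**The error.** Lemma 1 gives $e_P\le C\big(\rho^2+\delta/(1+mt)\big)$. This is $O(\rho^2)$ when $t\ge\tau$. When $t<\tau$ we have $\mu_P\asymp\delta^2$, and there are $O(j)$ vertices with $j-1\le mt<j$. Hence, for finite $p$,
$$\|e\|_p^p\le C\rho^{2p}+C\delta^{p+2}\sum_{j=1}^{m}j^{1-p}.$$
The sum is $O(m^{2-p})$ for $p<2$, $O(\log m)$ for $p=2$, and $O(1)$ for $p>2$. Since $\delta\le\rho\asymp1/m$, this proves the bound. For $p=\infty$, use the pointwise estimate. Finally, $\delta\asymp\rho^2$ when $\tau=\Lambda/m$. ∎

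### Proof of Theorem 2

Since $\Phi$ is equivariant and the norms of $\pi_Ru$ do not depend on $R$, it suffices to compare $\widetilde\Phi[u]$ with (3). There are three errors.

1. The integrand in (3) is periodic, with uniformly bounded derivatives of each order. Replacing the integral by the average costs $O(N^{-r})$.
2. With exact neighbor values, Lemma 1 applied to $u_{P,\phi}$ bounds the derivative errors by $Ch_P(a_P+h_P)=O(\rho^2)$.
3. The trigonometric interpolation error is at most twice the sum of the absolute Fourier coefficients of frequency at least $N/2$ in modulus. This is $O(N^{-r})$, and it is multiplied by weights of size $O(\delta^{-2})=O(\rho^{-4})$.

If $N\ge\rho^{-\epsilon}$, take $r=6/\epsilon$. In the band-limited case, interpolation is exact. The integrand then has degree less than $N$, so the average is exact too. ∎

**Remark.** To see why transport is needed, take $u(R)=R_{31}=-\sin\beta\cos\gamma$ in Euler angles, and $H(\partial;\boldsymbol w_\phi)=\sin\phi\,\partial_2$. At $g=Y(\beta)$ with $0<\beta<\pi/2$, formula (1) gives $-\frac12\cos\beta$, whereas differentiating at fixed $\gamma$ gives $0$. At $g=Y(\pi/2)$ the two rules agree on every input, because Euler frames are parallel along the equator. Since (1) is equivariant, the fixed-$\gamma$ rule does not commute with the rotation $Y(\pi/2-\beta)$.

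### Proof of Theorem 3

We need one local lemma and two global ones. All three concern a $(\theta,K)$-regular mesh with small $\rho$.

**Lemma 2** *Let $N\ge7$ and $\deg P\le6$. If $L$ is $\kappa$-nondegenerate at $P$, then $d_P\ge c\,h_P(a_P+h_P)$. If the filter is generic, every one-ring layer satisfies $e_P\ge c\,h_P(a_P+h_P)$.*

*Proof.* Write $k=\deg P$, $h=h_P$, $d=d_P$ and $\eta=d/h$. Since $a_P+h$ is bounded, we may assume that $\eta$ is below a small constant.

*Moments.* Let $q=z^\alpha\bar z^\beta$ with $1\le\alpha+\beta\le4$, and put $\nu=\alpha-\beta$. Then $\pi_{R_i}q=e^{-\mathrm i\nu\gamma_i}q$, so
$$L[q](P,i)=e^{\mathrm i\nu\gamma_i}L[q](P,0)+O(d).$$
For $l\in\{0,\pm2\}$, define $b^{(l)}\in\mathbb C^k$ by $b^{(l)}_j=h^2N^{-1}\sum_ie^{-\mathrm il\gamma_i}b_{P,i,j}$. We have $q(P)=0$ and $|\nu-l|\le6<N$. Therefore
$$h^{\alpha+\beta-2}\sum_{j=1}^kb^{(l)}_jq(y_j)=\mathbf 1_{\nu=l}\,L[q](P,0)+O(d). \tag{5}$$
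For the three quadratic monomials, (5) is a $3\times3$ matrix within $O(d)$ of a diagonal matrix whose diagonal entries have modulus at least $\kappa$. Consequently
$$\Big|\sum_l\lambda_lb^{(l)}\Big|\ge c|\lambda|\qquad\text{for all }\lambda\in\mathbb C^3. \tag{6}$$
Consider the $6\times k$ matrix of the monomials of degrees one and three at the points $y_j$. By (5) and (6), it has norm $O(\eta)$ on the three-dimensional span of the $b^{(l)}$. So its $(k-2)$-th largest singular value is $O(\eta)$. Its entries are bounded, and we obtain:

(∗) Any $k-2$ odd polynomials of degree at most three with bounded coefficients, evaluated at any $k-2$ ring points, have determinant $O(\eta)$.

*Directions.* Call $y_j$ and $y_{j'}$ *opposite* if the angle between $y_j$ and $-y_{j'}$ is less than $\theta/4$. Ring directions are at least $\theta/2$ apart, so each point has at most one opposite. Put $\omega_j=y_j/\bar y_j$. For distinct points that are not opposite, $|\omega_j-\omega_{j'}|\ge c$.

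At any $r\le4$ ring points, the first $r$ of $\bar z^3,z\bar z^2,z^2\bar z,z^3$ have a Vandermonde determinant of modulus
$$\prod_j|y_j|^3\prod_{j<j'}|\omega_j-\omega_{j'}| . \tag{7}$$
By (∗), there cannot be $k-2$ pairwise non-opposite points. Hence $k=6$, and the ring consists of three opposite pairs $(v_r,v_r')$, $r=1,2,3$. Apply (∗) and (7) to one full pair together with one point from each other pair. This gives $v_r'=-t_rv_r+O(\eta)$, where $t_r=|v_r'|/|v_r|\asymp1$.

*Lengths.* Choose cubic forms $q_1,q_2,q_3$ with $q_r(v_{r'})=\mathbf 1_{r=r'}$, and a linear form $q_0$ with $q_0(v_1)=1$, all with bounded coefficients. The determinant of $q_1,q_2,q_3,q_0$ at $v_1,v_2,v_3,-t_1v_1$ is $t_1^3-t_1$. By (∗), $t_1=1+O(\eta)$, and likewise for $t_2$ and $t_3$. So the ring is within $O(\eta)$ of $\{\pm v_1,\pm v_2,\pm v_3\}$. Opposite points are then three apart in the cyclic order, and $a_P\le C\eta$. That is, $d\ge c\,ha_P$.

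*Fourth moments.* At the six points $\pm v_r$, the polynomials $q_1,q_2,q_3,\bar z^4,z\bar z^3,z^2\bar z^2$ have the matrix
$$\begin{pmatrix}I&-I\\W&W\end{pmatrix},$$
where $W$ is a scaled Vandermonde matrix with bounded inverse. Their matrix at the actual ring differs by $O(\eta)$, so it also has a bounded inverse. None of these polynomials contains a monomial with $\nu=2$. By (5), the matrix maps $b^{(2)}$ to a vector of size $O(d/h^2)$. By (6), $|b^{(2)}|\ge c$. Thus $d\ge ch^2$, and the first claim follows.

For the second claim, the values of $\Psi[|z|^2]$ and $\Psi[z^2]$ at $g_{P,0}$ are $2(w_4+w_6)$ and $2(w_4-w_6)+2\mathrm iw_5$. Let $\kappa$ be half the smaller modulus. If $L$ is $\kappa$-nondegenerate at $P$, use $e_P\ge d_P/2$. Otherwise $e_P\ge c$ directly. ∎

**Lemma 3** *At least $c\rho^{-2}$ vertices have both $\deg P\le6$ and $h_P\ge c\rho$.*

*Proof.* We have $\sum_Ph_P^2\ge c$ and $|\Omega|\le K\rho^{-2}$. So for a small $c_0$, the set $U_0=\{P:h_P\ge c_0\rho\}$ has at least $c\rho^{-2}$ elements. Let $U_{r+1}$ consist of $U_r$ and its neighbors. Since $|U_r|\le K\rho^{-2}$, some $r\le C$ satisfies $|U_{r+1}|\le\frac{13}{12}|U_r|$. The graph induced on $U_{r+1}$ is planar, so
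$$\sum_{P\in U_r}\deg P\le6|U_{r+1}|\le\tfrac{13}2|U_r| .$$
Hence at least $|U_r|/14$ vertices of $U_r$ have degree at most six. Adjacent vertices have comparable $h_P$, so $h_P\ge c\rho$ on $U_r$. ∎

**Lemma 4** *Some vertex has degree at most five, and $\sum_{\deg P\le6}a_P^2\ge c\log(1/\rho)$.*

*Proof.* Euler's formula gives $\sum_P(6-\deg P)=12$, which proves the first claim. Since all degrees are at least three, it also gives $\#\{\deg\ge7\}\le3\,\#\{\deg\le5\}$. So it suffices to bound $S=\sum_{P\in\Omega}a_P^2\ge1$ from below.

*Neighboring rings agree.* For a triangle $\sigma=P_1P_2P_3$ of diameter $h$, put $\varepsilon_\sigma=\rho+a_{P_1}+a_{P_2}+a_{P_3}$. Then $\sum_\sigma\varepsilon_\sigma^2\le CS$.

Suppose all three vertices have degree six. At each of them, $Q_j+Q_{j+3}-2P=O(h\varepsilon_\sigma)$ in $\mathbb R^3$, since the normal component is $O(h^2)$. Let $B_i$ be the vertex across the side of $\sigma$ opposite $P_i$. The vertices $B_3,P_2,P_3,B_2$ are consecutive neighbors of $P_1$, so
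$$B_2+B_3=2P_1+O(h\varepsilon_\sigma),$$
and cyclically. Solving these three equations gives $B_3-P_1=P_2-P_3+O(h\varepsilon_\sigma)$, and cyclically. Thus at each vertex of $\sigma$, the six edge vectors equal the six vectors $P_i-P_j$ ($i\ne j$), in some order, up to $O(h\varepsilon_\sigma)$.

*A section of a line bundle.* As $v$ ranges over the unit tangent vectors at $x\in\mathcal S^2$, the vectors $\iota_x(v)=(v+\mathrm i\,x\times v)/\sqrt2$ form the unit circle of a complex line $\mathcal L_x\subset\mathbb C^3$. As a real bundle, $\mathcal L$ is the tangent bundle. Hence $\mathcal L^{\otimes6}$ has Euler number $\pm12$, and each of its continuous sections has a zero. Let $\Pi_x$ be the orthogonal projection of $(\mathbb C^3)^{\otimes6}$ onto $\mathcal L_x^{\otimes6}$. It is smooth in $x$.

At a vertex of degree six with unit edge tangents $v_1,\dots,v_6$, put
$$\psi_P=\iota_P(v_1)\otimes\dots\otimes\iota_P(v_6).$$
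The order of the factors is irrelevant, because they lie in one line. At other vertices, choose any unit vector of $\mathcal L_P^{\otimes6}$. Then $|\psi_P-\psi_Q|\le C\varepsilon_\sigma$ for any two vertices of $\sigma$. This follows from the preceding step if all three degrees are six, and from $\varepsilon_\sigma\ge1$ otherwise.

Interpolate linearly on the flat triangles and project radially. This gives a Lipschitz map $\psi:\mathcal S^2\to(\mathbb C^3)^{\otimes6}$ with $|\psi|\le1$. On $\sigma$ we have $|\nabla\psi|\le C\varepsilon_\sigma/h$ and $1-|\Pi\psi|\le C\varepsilon_\sigma$. Therefore
$$\int|\nabla\psi|^2\le CS,\qquad\int(1-|\Pi\psi|)^2\le C\rho^2S. \tag{8}$$

*Every scale contributes.* For $0<t\le1$, let $\psi_t=e^{t\Delta}\psi$ be the componentwise heat flow. The standard heat kernel bounds give $|\psi_t|\le1$ and $|\nabla\psi_t|\le Ct^{-1/2}$. The section $\Pi\psi_t$ has a zero, so $|\Pi\psi_t|\le1/2$ on a cap of area at least $ct$. On that cap, $1/2\le(1-|\Pi\psi|)+|\psi-\psi_t|$. By (8),
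$$ct\le\int|\psi-\psi_t|^2+C\rho^2S. \tag{9}$$
For $\lambda\ge0$ we have $\int_0^\infty(1-e^{-\lambda t})^2t^{-2}dt\le2\lambda$. Expanding $\psi$ in spherical harmonics therefore gives
$$\int_0^\infty t^{-2}\int|\psi-\psi_t|^2\,dt\le2\int|\nabla\psi|^2\le CS .$$
Multiply (9) by $t^{-2}$ and integrate over $[\rho^2,1]$. We obtain $c\log(1/\rho)\le CS$. ∎

We now prove the theorem. Let $f_P=e_P$ in case (a) and $f_P=d_P$ in case (b). Lemmas 2 and 3 give
$$\|f\|_p\ge\|f\|_1\ge c\,\rho^{-2}\cdot\rho^2\cdot\rho^2=c\rho^2 .$$
At a vertex of degree at most five, $f_P\ge c\delta$ and $\mu_P\ge c\delta^2$. Hence $\|f\|_p\ge c\,\delta^{1+2/p}$. This settles $p\ne2$.

For $p=2$, Lemmas 2 and 4 give
$$\|f\|_2^2\ge c\,\delta^4\sum_{\deg P\le6}a_P^2\ge c\,\delta^4\log(1/\rho).$$
Also $\delta^4\log(\rho/\delta)\le\rho^4\le C\|f\|_2^2$. Adding these bounds completes the proof. ∎

### Proof of Theorem 4

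**Shape of the mesh.** Let $\rho_\ell$ be the longest chord at level $\ell$. Before projection, the endpoints of a next-level edge are at most $\rho_\ell/2$ apart and have norm at least $(1-\rho_\ell^2/4)^{1/2}$. So $\rho_{\ell+1}^2\le\rho_\ell^2/(4-\rho_\ell^2)$, that is,
$$\rho_{\ell+1}^{-2}-\tfrac13\ge4\big(\rho_\ell^{-2}-\tfrac13\big).$$
Since $\rho_0^2=2-2/\sqrt5$, we get $\rho_\ell\le1.33\cdot2^{-\ell}$.

By Toponogov's comparison theorem, the arc joining the midpoints of two sides of a spherical triangle is at least half the third side. So every level-$\ell$ arc has length at least $2^{-\ell}\arctan2>1.1\cdot2^{-\ell}$. For large $\ell$, the triangles of a ring therefore have side ratios below $1.25$, and angles below $78^\circ$. Thus the mesh is regular with $h_P\asymp\rho\asymp2^{-\ell}$, and its rings lie in a compact set of convex rings.

**Upper bound.** For an edge $AB$ with opposite vertices $D$ and $D'$, put $\Gamma_{AB}=A+B-D-D'\in\mathbb R^3$. A midpoint created at level $j$ differs from the average of its parents by $O(4^{-j})$. So a new edge joining two midpoints has $\Gamma=O(4^{-j})$, and each half of an old edge $AB$ has $\Gamma=\Gamma_{AB}/2+O(4^{-j})$. If a level-$\ell$ edge descends by halving from an edge created at level $k$, then
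$$|\Gamma|\le C\sum_{j=k}^\ell4^{-j}2^{j-\ell}\le C\,2^{-k-\ell}.$$
There are $O(2^{k+\ell})$ such edges. At a vertex of degree six, $\Gamma_{PQ_2}+\Gamma_{PQ_3}=2P-Q_1-Q_4$, and cyclically. Hence, for $1<p<\infty$,
$$\sum_Pa_P^p\le12+C\sum_{k=0}^\ell2^{k+\ell}2^{-kp}\le C_p\,\rho^{-1}.$$
Lemma 1 now gives $\|e\|_p^p\le C(\rho^{2p}+\rho^{p+1})\le C\rho^{p+1}$. For $p=\infty$, use Lemma 1 and $a_P\le2$.

**Lower bound.** Fix a large $k$, and a level-$k$ triangle $\sigma$ at a vertex of degree five. Its angles are $72^\circ,54^\circ,54^\circ$, up to $O(2^{-k})$. At each level $j>k$, the edge vectors of a child triangle are $\pm\frac12$ times those of its parent, up to $O(4^{-j})$. Summing as above, the level-$\ell$ edges inside $\sigma$ are parallel to its sides, up to angles $O(2^{-k})$.

A side of $\sigma$ issuing from the vertex of degree five lies in a mirror plane of the mesh. At each of its $2^{\ell-k}-1$ interior vertices, the six edge directions are therefore
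$$0^\circ,\quad\pm72^\circ,\quad\pm126^\circ,\quad180^\circ,$$
up to $O(2^{-k})$. The directions $72^\circ$ and $-126^\circ$ are three apart in the cyclic order, but make an angle of $162^\circ$. So $a_P\ge c$ at $c\rho^{-1}$ or more vertices. By Lemma 2, $e_P\ge c\rho$ on a set of $\mu$-measure at least $c\rho$. Hence $\|e\|_p\ge c\rho^{1+1/p}$. ∎
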